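# Optimal Convergence Rates for Distributed Learning with FSK-Based Majority Vote, with and without Absentees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this study, we determine how fast a non-convex loss can be minimized with frequency-shift keying based majority vote (FSK-MV) in Rayleigh fading without channel state information (CSI). At a fixed batch size, the guarantee of Şahin, Everette, and Hoque has an error floor that does not decrease with the number $K$ of edge devices (EDs). With the same waveform, detector, and assumptions, we reach a gradient norm of order $aN^{-1/2}+(a/N)^{1/3}+(KN)^{-1/4}$ in $N$ rounds, where $a$ is their signal-to-noise ratio (SNR) factor. We prove that this is optimal up to a universal constant, in high dimension and at every SNR, among all schemes that train a common model over this link. We then let an ED abstain unless several independent estimates agree in sign. This shortens the middle regime by a factor of order $\sqrt{\ln K}$, which is also optimal. No other receiver gains more than a logarithmic factor.

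## I. Introduction

In federated edge learning, an edge server (ES) trains a model on data that remain at the EDs. Over-the-air computation lets the EDs share the uplink, and its non-coherent form does so without CSI. However, the fading error grows with the received energy, so it does not average out as EDs are added. We ask how much of the statistical benefit of $K$ EDs survives.

In [1], the majority vote of signSGD [2] is detected by comparing the energies on two subcarriers. With a tuned learning rate, the proof of its main theorem bounds the average $\ell_1$ norm of the gradient by

$$O\Big(a\sqrt{\|\mathbf L\|_1\Delta/N}+\|\boldsymbol\sigma\|_1/\sqrt{n_{\rm b}}\Big),\tag{1}$$

in the notation defined below. The batch size $n_{\rm b}$ is therefore taken proportional to $N$. In [3], EDs with small gradients become absentees, which is shown to lower the error probability. In [4] and [5], unbiased energy detection gives the rate $N^{-1/2}$ for the squared gradient norm, i.e., $N^{-1/4}$ for the norm. The leading detection error in these two bounds does not decrease with $K$. For digital links, local batches are balanced against repeated compressed messages in [6], and limits for random sparsification are proved in [7]. In [8], $\ell_1$ lower bounds are given for the signSGD iteration itself.

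In this study, we remove the floor in (1) and obtain a linear speedup over the largest possible range of $K$. Our scheme combines the link of [1], the absentees of [3], and the balancing idea of [6] with a unanimity rule. Our converse allows arbitrary encoding rules, memory, and feedback. It uses a chain of hidden directions, as in [9], [10], and the Fisher-information approach to distributed estimation [11]–[13]. We add a loss whose directions must be learned accurately in $\ell_1$, one after another, and a description of the detector by Poisson clocks.

*Notation:* $C$ and $c$ are positive universal constants that may change between lines. $\|\cdot\|$ is the Euclidean or operator norm. Ties in $\operatorname{sign}(\cdot)$ are broken by a fair coin.

## II. System Model

### A. Scenario

The ES receives ED $k$ with a fixed average gain $P_k>0$. For the symbol energy $E_{\rm s}$ and noise variance $\sigma_{\rm n}^2$, define

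$$\pi_k=\frac{P_k}{\sum_jP_j},\qquad K_{\rm eff}=\frac1{\sum_k\pi_k^2},\qquad \rho=\frac{E_{\rm s}\sum_kP_k}{\sigma_{\rm n}^2},\qquad a=1+\frac2\rho .$$

The exponential energy model in [1, Theorem 1] is the case of equal gains $P_k=\lambda$. There, $K_{\rm eff}=K$ and $\rho=\xi K$, where $\xi$ is the effective SNR per ED.

### B. Signal Model

Each round provides $q$ pairs of subcarriers, where $q$ is the model size. On one pair, ED $k$ sends $t_k^+$ and $t_k^-$, and the ES receives

$$r^\pm=\sum_k\sqrt{P_k}\,h_k^\pm t_k^\pm+n^\pm .$$

The variables $h_k^\pm\sim\mathcal{CN}(0,1)$ and $n^\pm\sim\mathcal{CN}(0,\sigma_{\rm n}^2)$ are unknown and independent over EDs, subcarriers, and rounds. The energy detector outputs $v=\operatorname{sign}(|r^+|^2-|r^-|^2)$. We distinguish three nested classes of links.

- **Class 1 (the link of [1]).** Each ED activates exactly one subcarrier per pair, with energy $E_{\rm s}$. The ES observes $v$.
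- **Class 2 (weights and absentees).** Any symbols with $|t_k^\pm|^2\le E_{\rm s}$ are allowed. The ES observes $v$.
- **Class 3 (any receiver).** The symbols are as in Class 2. The ES observes $r^\pm$.

### C. Learning Model

In each round, every ED queries one mini-batch gradient of a loss $F:\mathbb R^q\to\mathbb R$ and then transmits. The ES replies over an error-free broadcast link. Queries and symbols may depend on all that the ED has seen, so local steps are permitted. In a *common-model* scheme, such as that of [1], the queries depend only on the broadcasts and on shared randomness. The goal is an output $\hat{\mathbf w}$ with $\mathbb E\|\nabla F(\hat{\mathbf w})\|_1\le\epsilon$. Every round is counted, including those used only for computation.

## III. FSK-Based Majority Vote with a Unanimity Rule

### A. Edge Device - Transmitter

Fix an integer $d\ge1$ and a multiple $m$ of $d$. The model is held fixed for an epoch of $2m$ rounds. In the first $m$ rounds, each ED collects $m$ mini-batch gradients, splits them into $d$ equal groups, and averages each group. Any transmissions in these rounds are ignored.

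For each coordinate, ED $k$ sets $z_k=1$ if all $d$ averages have sign $+1$, $z_k=-1$ if all have sign $-1$, and $z_k=0$ otherwise. In each of the last $m$ rounds, it activates the subcarrier indicated by $z_k$ with energy $E_{\rm s}$, or stays silent if $z_k=0$. The scheme is in Class 1 for $d=1$ and in Class 2 for every $d$.

### B. Edge Server - Receiver

For coordinate $i$, the ES computes the sign $V_i$ of the sum of the $m$ detector outputs. It broadcasts these $q$ bits, and the EDs set $\mathbf w\leftarrow\mathbf w-\eta\mathbf V$. The output is the initial model of a uniformly chosen epoch. The following fact is essentially in [1].

**Lemma 1.** Given $\theta_k^\pm=|t_k^\pm|^2/E_{\rm s}$, we have $\mathbb P[v=1]=S^+/(S^++S^-)$, where $S^\pm=\sum_k\pi_k(1+\rho\theta_k^\pm)$.

*Proof.* The variables $|r^\pm|^2/\sigma_{\rm n}^2$ are independent exponentials with means $S^\pm$. ∎

In Class 1, one detection is thus a noisy copy of the vote of a single random ED. Repetition polls more EDs, while unanimity makes the polled ED more reliable.

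### C. Convergence in Fading Channel

We use the assumptions of [1] and its proof.

**Assumption 1 (Bounded loss).** The initial model is $\mathbf 0$, and $F(\mathbf 0)-\inf F\le\Delta$.

**Assumption 2 (Smoothness).** $|F(\mathbf w')-F(\mathbf w)-\nabla F(\mathbf w)^{\rm T}(\mathbf w'-\mathbf w)|\le\frac12\sum_iL_i(w_i'-w_i)^2$.

**Assumption 3 (Variance).** Mini-batch gradients at a given point are unbiased, independent, and identically distributed (IID) over EDs and rounds. Coordinate $i$ has variance at most $\sigma_i^2/n_{\rm b}$.

**Assumption 4 (Noise shape).** Each coordinate of the gradient noise is symmetric and unimodal.

Two dimensionless quantities describe the task:

$$T=\frac{\|\mathbf L\|_1\Delta}{\epsilon^2},\qquad s=\frac{\|\boldsymbol\sigma\|_1}{\epsilon\sqrt{n_{\rm b}}}.$$

**Theorem 1.** Let Assumptions 1–4 hold. Put $a_d=1+2^d/\rho$ and $K_d=2^{1-d}K_{\rm eff}$. Suppose that $m\ge64a_d^2$, and that $d=1$ or $K_d\ge64$. For $H$ epochs, $N=2mH$, and $\eta=\sqrt{2\Delta/(H\|\mathbf L\|_1)}$,

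$$\mathbb E\|\nabla F(\hat{\mathbf w})\|_1\le4\sqrt{\frac{m\|\mathbf L\|_1\Delta}{N}}+\frac{4\sqrt3\,\|\boldsymbol\sigma\|_1}{\sqrt{d\,m\,n_{\rm b}}}\left(\frac1{\sqrt{K_d}}+\frac{a_d}{\sqrt m}\right).\tag{2}$$

Consequently, for $T\ge1$ and any batch size, accuracy $\epsilon$ is reached in

$$N\le CT\left(a^2+\frac{as}{\sqrt d}+\frac{s^2}{K_{\rm eff}}\right)\tag{3}$$

rounds. Here, $d$ may be $1$ or any integer with $2\le d\le\min\{\log_2\rho,\ \log_2\frac{K_{\rm eff}}{32s},\ s^{2/3}\}$.

The proof is in Appendix A. For $d=1$, solving (3) for $\epsilon$ gives the rate

$$O\left(a\sqrt{\frac{\|\mathbf L\|_1\Delta}{N}}+\left(\frac{a\|\mathbf L\|_1\Delta\|\boldsymbol\sigma\|_1}{N\sqrt{n_{\rm b}}}\right)^{1/3}+\left(\frac{\|\mathbf L\|_1\Delta\|\boldsymbol\sigma\|_1^2}{K_{\rm eff}Nn_{\rm b}}\right)^{1/4}\right).\tag{4}$$

For the converse, define

$$\chi=\begin{cases}a^{-2},&\text{Class 1},\\ a^{-2}\ln(2+\rho),&\text{Class 2},\\ a^{-2}\ln(2+\rho)\ln q,&\text{Class 3}.\end{cases}$$

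**Theorem 2.** Let $L_i=L>0$ and $\sigma_i=\sigma>0$ for all $i$. Suppose that $T\ge C$, $q\ge CK(T+N)^3$, and

$$N\le cT\max\Big\{1,\ \min\{s^2,s/\sqrt\chi\},\ s^2/K\Big\}.\tag{5}$$

Then every $N$-round scheme has $\mathbb E\|\nabla F(\hat{\mathbf w})\|_1>\epsilon$ for some loss with Gaussian gradient noise that satisfies Assumptions 1–4. For common-model schemes, the same conclusion holds if (5) is replaced by

$$N\le cT\max\{1,\ 1/\chi,\ s/\sqrt\chi,\ s^2/K\}.\tag{6}$$

The proof is in Appendix B.

**Corollary 1.** Let the gains be equal and $T\ge C$. In the worst case over dimensions and losses, the optimal number of rounds for common-model schemes in Class 1 is

$$\Theta\big(T(a^2+as+s^2/K)\big).$$

In Class 2, it is

$$\Theta\Big(T\big(a^2+as/\sqrt{\ln(2+\rho)}+s^2/K\big)\Big)$$

whenever $\rho\le1$, or $s\le1$, or $s\ge K$, or $\ln^{3/2}(2+\rho)\le s\le K(2+\rho)^{-\delta}$. In the last case, the constants depend on $\delta>0$. For $\rho\ge1$, both statements also hold when local steps are allowed.

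*Proof.* In Classes 1 and 2, $\max\{1,1/\chi\}\ge ca^2$. Hence (3) with $d=1$ matches (6) in Class 1, and in the first three cases for Class 2. In the last case, the largest admissible $d$ is at least $c_\delta\ln(2+\rho)$. If $\rho\ge1$, then $\chi\ge1/9$, so (5) and (6) have the same order. ∎

For example, fix the SNR $\xi$ and let $s=K^\alpha$ with $K$ large. For $0<\alpha<1$, the optimum is $\Theta(Ts)$ in Class 1 and $\Theta(Ts/\sqrt{\ln K})$ in Class 2. For $\alpha\ge1$, it is $\Theta(Ts^2/K)$ in both.

Assumption 4 can be dropped if the energy is constrained only on average.

**Theorem 3.** Let Assumptions 1–3 hold with known $\sigma_i>0$, and let $T\ge1$. Suppose that each ED may spend an expected energy $E_{\rm s}$ per pair, averaged over rounds. Then the energy detector suffices to reach accuracy $\epsilon$ in $CT(a+\sqrt a\,s+s^2/K_{\rm eff})$ rounds.

The proof is in Appendix C.

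### D. Comparisons

*1) FSK-MV:* By the weighted arithmetic-geometric mean inequality, (4) never exceeds a constant multiple of (1). Unlike (1), it vanishes for every fixed batch size. For $s\ge aK_{\rm eff}$, each ED processes $O(T\|\boldsymbol\sigma\|_1^2/(K_{\rm eff}\epsilon^2))$ samples in total. This is fewer than (1) requires by a factor of order $a^2K_{\rm eff}$.

*2) Unbiased non-coherent aggregation:* The bounds in [4, Proposition 4.1] and [5, Theorem 1] require order $\epsilon^{-4}$ rounds however large $K$ is. Theorems 1 and 3 require order $\epsilon^{-3}+\epsilon^{-4}/K_{\rm eff}$. This comparison concerns the dependence on $\epsilon$ and $K$ for IID data. Those works use the $\ell_2$ norm and bounded gradient moments, and they also cover non-IID data.

*3) Ideal aggregation:* With exact averaging, mini-batch signSGD needs $O(T(1+s^2/K))$ rounds, so its speedup is linear up to $K\approx s^2$. For $\rho\ge1$, the best speedup in Class 1 is linear only up to $K\approx s$. Raising the SNR does not extend this range.

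## IV. Concluding Remarks

We have characterized the convergence rate over the FSK-MV link up to constants and shown that absentees improve its order. For Class 2, a gap of at most order $\sqrt{\ln(2+\rho)}$ remains outside the ranges in Corollary 1. The converse needs a large model and independent fading on each resource, and its constants are not optimized. We do not treat non-IID data or channels that stay coherent long enough to be estimated.

## Appendix A: Proof of Theorem 1

Fix an epoch and a coordinate with true gradient $g$. By symmetry, take $g>0$, since (8) below is trivial for $g=0$.

*One vote.* The noise in a group average has variance at most $\tau^2=d\sigma_i^2/(mn_{\rm b})$. Independent sums of symmetric unimodal variables are symmetric unimodal (Wintner). Every such variable is a product of a uniform variable on $[-1,1]$ and an independent scale $X\ge0$ (Khinchine). See [14] for both facts. Thus $\mathbb EX^2\le3\tau^2$, and by Jensen's inequality the mean sign of a group average is

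$$\mu=\mathbb E\min\{1,g/X\}\ge\mathbb E\frac g{\sqrt{g^2+X^2}}\ge\frac g{\sqrt{g^2+3\tau^2}}.$$

Since $\mathbb P[z_k=\pm1]=((1\pm\mu)/2)^d$, we have $p:=\mathbb E|z_k|\ge2^{1-d}$ and $\beta:=\mathbb Ez_k/p=\tanh(d\operatorname{artanh}\mu)$. Put $\tau'=\sqrt3\tau/d$. The inequality $\sinh(dx)\ge d\sinh x$ for $x\ge0$ gives

$$\frac{\sqrt{1-\beta^2}}\beta\le\frac{\sqrt{1-\mu^2}}{d\mu}\le\frac{\tau'}g,\qquad\text{and hence}\qquad\frac g\beta\le g+\tau'.\tag{7}$$

This also holds if $\mu=\beta=1$.

*One epoch.* Let $D=\sum_k\pi_k|z_k|+2/\rho$. By Lemma 1, the average of the $m$ detector outputs equals $\sum_k\pi_kz_k/D+e$, where $\mathbb E[e^2\mid z_1,\dots,z_K]\le1/m$. Let $Y=\sum_k\pi_kz_k-p\beta$, so that $\mathbb EY^2=p(1-p\beta^2)/K_{\rm eff}$.

Now $V_i=\operatorname{sign}(p\beta+Y+De)$, which implies $1-V_i\le2|Y+De|/(p\beta)$. Use (7), $\mathbb ED\le pa_d$, and $1-p\beta^2=(1-\beta^2)+(1-p)\beta^2$ to obtain

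$$g\,\mathbb E[1-V_i]\le\frac{2(\tau'+g\sqrt{1-p})}{\sqrt{K_d}}+\frac{2a_d(g+\tau')}{\sqrt m}.$$

Each of the two terms proportional to $g$ is at most $g/4$, where we use $p=1$ when $d=1$. Therefore,

$$g\,\mathbb EV_i\ge\frac{|g|}2-\gamma_i,\qquad\gamma_i=2\tau'\left(\frac1{\sqrt{K_d}}+\frac{a_d}{\sqrt m}\right).\tag{8}$$

*Descent.* By Assumption 2 and (8), an epoch decreases the loss in expectation by at least $\eta(\frac12\|\nabla F(\mathbf w)\|_1-\sum_i\gamma_i)-\eta^2\|\mathbf L\|_1/2$. Summing over epochs yields

$$\mathbb E\|\nabla F(\hat{\mathbf w})\|_1\le2\sqrt{2\|\mathbf L\|_1\Delta/H}+2\sum_i\gamma_i,\tag{9}$$

which is (2).

For (3), take $H=\lceil32T\rceil$, so that the first term is at most $\epsilon/2$. If $d=1$, take $m=\lceil64a^2+28as+768s^2/K_{\rm eff}\rceil$. If $d\ge2$, then $a_d\le2$, $K_d\ge64s\ge64$, and $d\le s/\sqrt d$. In this case, take a multiple $m$ of $d$ in $[256s/\sqrt d,\,257s/\sqrt d]$. Both choices make the second term of (2) at most $\epsilon/2$. ∎

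## Appendix B: Proof of Theorem 2

We first express the link through Poisson clocks. We then build a loss with $M\asymp T$ hidden directions and bound the time needed to learn each one.

### 1) The link as a race of clocks

In Classes 1 and 2, attach to each pair $2K$ independent Poisson clocks, labeled $(k,\pm)$, with rates $\pi_k(1+\rho\theta_k^\pm)$. The *record* is the time and label of the first ring. By Lemma 1, the sign in this label has exactly the law of $v$. Class 3 needs the following lemma.

**Lemma 2.** Let $t_J$ be the $J$th arrival time of a Poisson process of rate $S$, with $J\ge4$. There is an independent variable $X$, whose law does not depend on $S$, such that $X/t_J$ is within ${\rm e}\sqrt J(2/{\rm e})^J$ in total variation of the exponential law with mean $S$.

*Proof.* Let $\vartheta(x)=(J-1)!\,x^{-J/2}\mathcal J_J(2\sqrt x)$, where $\mathcal J_J$ is the Bessel function of the first kind. It satisfies $|\mathcal J_J|\le1$ and is positive on $(0,J]$ [15]. Hence $\vartheta$ is integrable. By Stirling's bound, its negative part has mass

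$$\delta\le(J-1)!\int_{J^2/4}^\infty x^{-J/2}dx\le{\rm e}\sqrt J(2/{\rm e})^J.$$

Integrating the Bessel series term by term gives

$$\int_0^\infty t\,\vartheta(yt)\,\frac{S^Jt^{J-1}{\rm e}^{-St}}{(J-1)!}\,dt=\sum_{i\ge0}\frac{(-y)^i}{i!\,S^{i+1}}=\frac{{\rm e}^{-y/S}}S.$$

The map applied to $\vartheta$ on the left sends the density of $X$ to that of $X/t_J$. It is linear and preserves positivity and mass, so $\int\vartheta=1$. Give $X$ the density $\max\{\vartheta,0\}/(1+\delta)$. The density of $X/t_J$ is then at least ${\rm e}^{-y/S}/(S(1+\delta))$. ∎

In Class 3, attach to each subcarrier $K$ clocks with rates $\pi_k(1+\rho\theta_k)$, and record the first $J=\lceil C\ln q\rceil$ rings. Replace the received symbol by $\sigma_{\rm n}\sqrt{X/t_J}$ with an independent uniform phase. Over all $2qN$ uses, this changes the law of the experiment by at most $1/20$. From now on, we work with the clocks. They have two properties.

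**(P1)** The density of a record is a product over $k$ of factors that involve only the record and the rates of ED $k$. Indeed, with rates $\lambda_b$, a ring with label $b$ after a waiting time $t$ contributes $\lambda_b\prod_{b'}{\rm e}^{-\lambda_{b'}t}$.

**(P2)** For all inputs, the records of one pair have Kullback–Leibler (KL) divergence at most $C\chi$ from a fixed law.

To see (P2), note that the divergence of one ring from reference rates $\bar\lambda_b$ is

$$\sum_b\frac{\lambda_b}{\sum_{b'}\lambda_{b'}}\Big(\ln\frac{\lambda_b}{\bar\lambda_b}-1+\frac{\bar\lambda_b}{\lambda_b}\Big).$$

In Class 1, take $\bar\lambda_{k,\pm}=\pi_k(1+\rho/2)$. The sum is then the divergence of a sign with mean $1/a$ from a fair sign, which is at most $a^{-2}$. Otherwise, take the reference rates $\pi_k$. Each ring then contributes at most $\ln(1+\rho)-\rho/(1+\rho)\le Ca^{-2}\ln(2+\rho)$.

### 2) The loss

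Write $|x|_*=\|x\|_1/\sqrt q\le\|x\|$. Let $U$ have columns $u_1,\dots,u_M$ in the cube $\mathcal U=[-\sqrt{3/q},\sqrt{3/q}]^q$. Then $|u_l^{\rm T}x|\le2|x|_*$. Let $U_j$ contain the first $j$ columns. Put $A=10^6$ and $B=4AM$. Call $U$ *good* if every entry of $U^{\rm T}U-I$ is at most $1/(10AM)$ in magnitude. A good $U$ has $\|U\|\le2$.

Fix a smooth step $\varphi$ with $\varphi=0$ on $(-\infty,0]$, $\varphi=1$ on $[1,\infty)$, and $0\le\varphi'\le2$. Define the following scalar functions, which act on vectors entrywise:

$$\psi(y)=A\varphi(y-1),\qquad\Psi(y)=\int_0^y\psi,$$

$$b(y)=3\int_y^\infty\varphi(t+2)\varphi(3-t)\,dt,\qquad\kappa(y)=\int_0^y\varphi\big(2-\sqrt q\,|t|/B\big)\,dt.$$

Thus $0\le b\le15$, $-3\le b'\le0$, $b'=-3$ on $[-1,2]$, and $b=0$ on $[3,\infty)$. The map $\kappa$ is the identity on $[-B/\sqrt q,B/\sqrt q]$. It satisfies $|\kappa|\le2B/\sqrt q$, $0\le\kappa'\le1$, and $|\kappa''|\le2\sqrt q/B$.

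Let $Q(x)=q^{-1/2}\sum_i(x_i^2+1/q)^{1/2}$. Then $|x|_*\le Q(x)\le|x|_*+1$, $\|\nabla Q\|_\infty\le q^{-1/2}$, and $\|\nabla^2Q\|\le1$. For $y\in\mathbb R^j$, set

$$\Gamma_j(y)=\sum_{i\le j}b(y_i)\,\varphi\Big(1-\sum_{l<i}\varphi(5-y_l)^2\Big),$$

$$R=x-U_j\psi(y),\qquad G=\varphi\big(2-32Q(R)/A\big),$$

$$\mathcal W_j(x,y,U_j)=-\sum_{l\le j}\Psi(y_l)+G\,\Gamma_j(y).$$

Finally, let $W_j(x)=\mathcal W_j(x,U_j^{\rm T}x,U_j)$, $f_j(x)=\frac12\|x\|^2+W_j(\kappa(x))$, and $f=f_M$. The term $\Gamma_j$ pushes the first unfinished direction forward, but the gate $G$ lets it act only when the earlier directions are accurate. We say that $x$ *hits level $j$* if $|\kappa(x)/A-\sum_{l\le j}u_l|_*\le1/16$.

**Lemma 3.**

(a) If $U$ is good, then $\nabla f$ is $C_0$-Lipschitz for a universal $C_0\ge1$, and $f(0)-\inf f\le3A^2M$.

(b) If $U$ is good and $u_M^{\rm T}\kappa(x)<1$, then $|\nabla f(x)|_*\ge1/20$.

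(c) Suppose that $u_l^{\rm T}\kappa(x)<1$ for all $l>j$. If $u_j^{\rm T}\kappa(x)<1$ or $x$ does not hit level $j$, then $\nabla f(x)=\nabla f_j(x)$.

(d) If $\|U_{j-1}\|\le2$ and $u_j\in\mathcal U$, the Jacobian of $\nabla f_j(x)$ in $u_j$ is $\Lambda+\Lambda'$, where $\|\Lambda\|\le C$ and $\Lambda'$ has Frobenius norm at most $CM$.

*Proof.* Near any $y$, at most one summand of $\Gamma_j$ is nonzero, namely that of the first index with $y_i<4$. The derivatives of its second factor vanish unless $\sum_{l<i}\varphi(5-y_l)^2\le1$. There, this sum has gradient norm at most $4$ and a bounded diagonal Hessian. Hence

$$0\le\Gamma_j\le15,\qquad\|\nabla\Gamma_j\|\le15\cdot8+3=123,\qquad\|\nabla^2\Gamma_j\|\le C.$$

For $\|U_j\|\le4$, the map $(x,y,u_j)\mapsto R$ has first and second derivatives of operator norm at most $C$. Consequently,

$$\|\nabla^2_{(x,y,u_j)}\mathcal W_j\|\le C,\qquad|\partial_{y_l}\mathcal W_j|\le C.\tag{10}$$

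Now let $U$ be good, $j=M$, and $y=U^{\rm T}x$. The Jacobian of $R$ in $x$ is $I-U\operatorname{diag}(\psi'(y))U^{\rm T}$, with norm at most $8A$. Thus $\|\nabla_xG\|\le512$ and

$$\|\nabla_x(G\Gamma_M)\|\le15\cdot512+2\cdot123<8000.\tag{11}$$

Bounding the terms of $\nabla W_M$ entrywise gives

$$\sqrt q\,\|\nabla W_M\|_\infty\le\sqrt3M(A+123)+\tfrac{960}A(1+6AM)\le B/2.\tag{12}$$

(a) The Hessian of $f$ is bounded by (10), (12), and the bounds on $\kappa'$ and $\kappa''$. Also, $f(0)\le15$ and $f(x)\ge\frac12\|x\|^2-2A\sqrt M\|x\|\ge-2A^2M$.

(b) First consider $\tilde f(x)=\frac12\|x\|^2+W_M(x)$, whose gradient is $R+\nabla_x(G\Gamma_M)$. Suppose that $y_M<1$ and $|\nabla\tilde f(x)|_*<1/4$. By (11), $Q(R)<8002<A/32$, so $G=1$ near $x$.

Goodness gives $|u_l^{\rm T}R-y_l+\psi(y_l)|\le0.1$, and hence $|y_l-\psi(y_l)|<17000$. Thus $y_l\ge2$ forces $y_l>5$. Let $i$ be the first index with $y_i<2$. Then $\Gamma_M=b(y_i)$ near $y$, and

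$$u_i^{\rm T}\nabla\tilde f(x)\le y_i+b'(y_i)+0.2\le-0.8.$$

This implies $|\nabla\tilde f(x)|_*\ge0.4$, a contradiction. So $y_M<1$ implies $|\nabla\tilde f|_*\ge1/4$.

If $|x_i|\le B/\sqrt q$, then $\partial_if(x)=\partial_i\tilde f(\kappa(x))$. Otherwise, (12) gives $|\partial_if(x)|\ge B/(2\sqrt q)$ and $|\partial_i\tilde f(\kappa(x))|\le5B/(2\sqrt q)$. Hence $|\nabla f(x)|_*\ge\frac15|\nabla\tilde f(\kappa(x))|_*\ge1/20$.

(c) Near $\kappa(x)$, we have $W_M-W_j=G(\Gamma_M-\Gamma_j)$. The second factor vanishes unless $y_1,\dots,y_j>4$. In that case, $R$ is the argument minus $A\sum_{l\le j}u_l$, so the absence of a hit gives $G=0$.

(d) Here $\|U_j\|\le4$ and $\nabla W_j=\nabla_x\mathcal W_j+U_j\nabla_y\mathcal W_j$. By (10), differentiating in $u_j$ with $y$ fixed gives a matrix of norm at most $C$. The dependence through $y_j=u_j^{\rm T}\kappa(x)$ adds a rank-one matrix of norm at most $C\|\kappa(x)\|\le CM$. Multiplication by $\operatorname{diag}(\kappa'(x))$ preserves both bounds. ∎

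Take $M=\lfloor T/(4800C_0A^2)\rfloor\ge3$ and

$$F(\mathbf w)=\frac{L\gamma^2}{C_0}f(\mathbf w/\gamma),\qquad\gamma=\frac{40C_0\epsilon}{L\sqrt q},$$

with gradient noise $\mathcal N(0,\sigma^2I/n_{\rm b})$. For good $U$, Assumptions 1–4 hold, and $|\nabla f|_*\ge1/20$ means $\|\nabla F\|_1\ge2\epsilon$. In the units of $f$, the noise is $\varsigma\zeta$, where $\zeta$ is standard Gaussian and $\varsigma=s/(40\sqrt q)$.

### 3) The time needed for one direction

Draw $u_1,\dots,u_M$ independently and uniformly from $\mathcal U$. Extend the scheme arbitrarily beyond round $N$, and define an auxiliary run in *stages*. Round 1 is in stage 1. If a round is in stage $j<M$, the next round is in stage $j+1$ when one of its queries hits level $j$. Otherwise, the stage is unchanged. Queries in stage $j$ are answered with $\nabla f_j$ plus noise.

**Lemma 4.** Let $1\le n\le N$. Suppose that $n\le cs^2/K$, or $n\le c\min\{s^2,s/\sqrt\chi\}$, or the scheme is common-model and $n\le c/\chi$. Given any history at the start of stage $j<M$ with $\|U_{j-1}\|\le2$, the stage lasts at most $n$ rounds with probability at most $1/20$.

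*Proof.* Condition on the history, on all random seeds of the scheme, and on the variables $X$ and the phases used in Class 3. The vector $u=u_j$ is still uniform on $\mathcal U$. Run $n$ rounds, always answering with $f_j$. We must bound the probability of a hit among the $Kn$ queries of rounds $2,\dots,n+1$. Each such query $x$ defines a candidate $\tilde u=\kappa(x)/A-\sum_{l<j}u_l$, and a hit means $|\tilde u-u|_*\le1/16$.

*Step 1: Information is necessary.* A $|\cdot|_*$-ball of radius $1/4$ has volume $(\sqrt q/2)^q/q!$. It therefore contains $u$ with probability at most $({\rm e}/(4\sqrt3))^q\le2^{-q}$. Suppose that a variable $\Pi$ determines at most $Kn\le2^{q/2}$ points. By Fano's inequality,

$$\mathbb P[\text{one of the points is within }1/4\text{ of }u]\le\frac{2(I(u;\Pi)+\ln2)}{q\ln2}.\tag{13}$$

In a common-model scheme, the records determine all candidates. By (P2) and the chain rule, they carry at most $Cqn\chi$ nats about $u$. This settles the third case.

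*Step 2: Publishing a private candidate.* In the other cases, privately give each ED a test value for each of its candidates. This value is $Q(A(\tilde u-u))/A$ plus independent Gaussian noise of variance $1/(10^6Kn)$. A candidate *passes* if the value is at most $0.1$.

Each ED announces whether it has a passing candidate. The first such ED publishes its first one, projected onto $\mathcal U$ and quantized to 16 levels per coordinate. Let $\Pi$ consist of the records and these at most $K+4q\le5q$ bits.

By Chebyshev's inequality, all test noises are at most $0.02$ in magnitude, except with probability $1/400$. In that event, every hit passes, and the published point is within $0.12+\sqrt3/16<1/4$ of $u$. By (13), it remains to show that $I(u;\Pi)/q$ is below a small constant.

Let $\zeta_k$ collect the standardized gradient noises $\zeta_{k,t}$ and the test noises of ED $k$. Property (P2) gives

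$$I(\zeta_1,\dots,\zeta_K;\Pi\mid u)\le Cq(n\chi+1).\tag{14}$$

*Step 3: Fisher information.* The uniform law on $\mathcal U$ is the image of a standard Gaussian under a $\sqrt{2/q}$-Lipschitz map. The Gaussian logarithmic Sobolev inequality [16] states that $\operatorname{Ent}(p)\le\frac12\mathbb E[\|\nabla p\|^2/p]$. Applying it to the likelihood of each value of $\Pi$, as in [13], yields

$$I(u;\Pi)\le q^{-1}\,\mathbb E\|\nabla_u\ln p(\Pi\mid u)\|^2.\tag{15}$$

In the joint density of the private observations and $\Pi$, the vector $u$ enters only through Gaussian means with bounded Jacobians. We may therefore differentiate under the integral. The score in (15) is then the conditional mean, given $(\Pi,u)$, of the score of all observations. By Lemma 3(d), the latter is

$$\varsigma^{-1}\sum_kZ_k+Z',\qquad Z_k=\sum_{t\le n}\Lambda_{k,t}^{\rm T}\zeta_{k,t},$$

where $Z'$ contains the terms from $\Lambda'$ and from the tests. The test means are 1-Lipschitz in $u$. Orthogonality of martingale differences gives

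$$\mathbb E\|Z'\|^2\le C(KnM^2/\varsigma^2+K^2n^2),\qquad\mathbb E\|Z_k\|^2\le Cnq,\qquad\mathbb E[Z_k^{\rm T}Z_{k'}]=0\quad(k\ne k').$$

*Step 4: The contributions of the EDs are orthogonal.* Fix the values of $u$ and $\Pi$. The queries, rates, and announcements of ED $k$, and also $Z_k$, become functions of $\zeta_k$ alone. By (P1), the $\zeta_k$ are therefore conditionally independent. With $\bar Z_k=\mathbb E[Z_k\mid\Pi,u]$, this gives $\mathbb E[\bar Z_k^{\rm T}\bar Z_{k'}]=\mathbb E[Z_k^{\rm T}Z_{k'}]=0$ for $k\ne k'$.

With the same values fixed, $\Lambda_{k,t}$ depends only on the earlier noises of ED $k$. Under the Gaussian prior of $\zeta_k$, we thus have $\mathbb E\exp(w^{\rm T}Z_k)\le\exp(Cn\|w\|^2)$ for all $w$. Let $\mathcal D_k$ be the KL divergence of the posterior of $\zeta_k$ from its prior. The variational formula for KL divergence gives $w^{\rm T}\bar Z_k\le\mathcal D_k+Cn\|w\|^2$, and hence $\|\bar Z_k\|^2\le4Cn\mathcal D_k$.

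By conditional independence, $\sum_k\mathbb E\mathcal D_k$ is the left side of (14). Therefore,

$$\mathbb E\Big\|\sum_k\bar Z_k\Big\|^2=\sum_k\mathbb E\|\bar Z_k\|^2\le Cnq\min\{K,n\chi+1\}.$$

Substitute this into (15), and use $\varsigma^{-2}=1600q/s^2$ and $KM^2\le q$:

$$\frac{I(u;\Pi)}q\le\frac{Cn}{s^2}\min\{K,n\chi+1\}+\frac{CK^2n^2}{q^2}.$$

The first term is small in each of the first two cases. The second is small by the assumption on $q$. ∎

### 4) Completion of the proof

Treat the output as a query of round $N+1$, and assign stage 0 to round 0. Let $\mathcal E$ be the event that both of the following hold:

- $U$ is good.
- For each $t\le N+1$, every query $x$ of round $t$ has $u_l^{\rm T}\kappa(x)<1$ for all $l$ above the stage of round $t-1$.

Such a direction $u_l$ has not yet been used in the auxiliary run, and $\|\kappa(x)\|\le2B$. Hoeffding's inequality and $q\ge CK(T+N)^3$ give

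$$\mathbb P[\mathcal E^{\rm c}]\le2M^2{\rm e}^{-q/(1800A^2M^2)}+K(N+1)M\,{\rm e}^{-q/(24B^2)}\le1/20.$$

On $\mathcal E$, Lemma 3(c) shows inductively that the auxiliary run agrees with the run on $f$. Its first alternative covers the first round of a stage, and its second covers the remaining rounds. If stage $M$ has not begun by round $N$, Lemma 3(b) then gives $\|\nabla F(\hat{\mathbf w})\|_1\ge2\epsilon$.

If $N<M$, stage $M$ cannot have begun. Otherwise, let $n=\lceil2N/(M-1)\rceil\le\min\{N,CN/T\}$. For small $c$, condition (5) places $n$ in one of the cases of Lemma 4. So does (6), because $s/\sqrt\chi\le\max\{1/\chi,\min\{s^2,s/\sqrt\chi\}\}$. Reaching stage $M$ by round $N$ requires at least $(M-1)/2$ stages of length at most $n$. By Lemma 4 and Markov's inequality, this happens together with a good $U$ with probability at most $1/10$.

Including the simulation error for Class 3, with probability at least $4/5$ the matrix $U$ is good and $\|\nabla F(\hat{\mathbf w})\|_1\ge2\epsilon$. Hence some fixed good $U$ has $\mathbb E\|\nabla F(\hat{\mathbf w})\|_1\ge1.6\epsilon$. ∎

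## Appendix C: Proof of Theorem 3

We use two known devices: concentrating energy in fewer slots [17], and normalizing a gradient by an independent estimate [18].

For an integer $m'\ge256$, let $m=\lceil am'\rceil$. An epoch has $2m+m'$ rounds. Fix coordinate $i$, with true gradient $g$, and put $\tau=\sigma_i/\sqrt{mn_{\rm b}}$. ED $k$ forms two independent averages $X_k$ and $X_k'$ of $m$ mini-batch gradients each, and sets

$$\omega_k=\frac1{2(\tau+|X_k'|)},\qquad z_k=\omega_kX_k.$$

In each of the last $m'$ rounds, it activates subcarrier $\operatorname{sign}(z_k)$ with energy $aE_{\rm s}|z_k|$. It is silent otherwise. The ES takes the majority $V_i$ of the $m'$ detector outputs.

Write $\|\cdot\|_{L^2}$ for the root mean square. Since $2(\tau+|g|)\omega_k\le1+|X_k'-g|/\tau$, we have $\|\omega_k\|_{L^2}\le1/(\tau+|g|)$. By independence, $\mathbb Ez_k^2\le1$, so the energy constraint holds.

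Let

$$\Omega=\sum_k\pi_k\omega_k,\qquad Y=\sum_k\pi_k\omega_k(X_k-g),\qquad D=\sum_k\pi_k|z_k|+\frac2{a\rho}.$$

Convexity gives $1/\Omega\le\sum_k\pi_k/\omega_k$. Together with independence and $2/(a\rho)<1$, this yields

$$\|1/\Omega\|_{L^2}\le2(2\tau+|g|),\qquad\|Y\|_{L^2}\le\frac\tau{(\tau+|g|)\sqrt{K_{\rm eff}}},\qquad\|D\|_{L^2}\le2.$$

By Lemma 1, $V_i=\operatorname{sign}(g+(Y+De)/\Omega)$, where $e$ has conditional second moment at most $1/m'$. Thus $|g|-gV_i\le2|Y+De|/\Omega$, and the Cauchy–Schwarz inequality gives

$$g\,\mathbb EV_i\ge\frac{|g|}2-8\tau\left(\frac1{\sqrt{K_{\rm eff}}}+\frac2{\sqrt{m'}}\right).$$

Apply (9) with this error term in place of $\gamma_i$. The choices $H=\lceil32T\rceil$ and $m'=\lceil C(1+s/\sqrt a+s^2/(aK_{\rm eff}))\rceil$ prove the claim. ∎
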